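# WEAKLY CRITICAL DIRECTIONS AND A LOGARITHM-OR-NOTHING ALTERNATIVE FOR SEMIALGEBRAIC CONSTRAINTS IN $L^\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order multiplier rule of Páles and Zeidan for convex set-valued constraints applies to directions $d$ with $\operatorname{dist}(x(t)+\varepsilon d(t),Q(t))=O(\varepsilon^2)$ uniformly in $t$. We determine how far the uniformity can be relaxed for $C^2$ problems that satisfy a quantitative regularity condition. When additional scalar inequalities are allowed in the problem, the pointwise critical directions in which the rule always holds are characterized exactly. For a fixed closed convex semialgebraic set $Q\ne\mathbb R^m$ with nonempty interior, only two cases occur. Either a uniform bound $O(\varepsilon^2\omega(\varepsilon))$, with $\omega$ monotone and slowly varying, suffices precisely when $\int_0 d\varepsilon/(\varepsilon\omega(\varepsilon))=\infty$, or no function $\omega$ tending to infinity suffices. A semialgebraic cone is of the first kind if and only if it is polyhedral. A planar example shows that the alternative fails without semialgebraicity.

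**Key words.** measurable set-valued maps, critical cone, second-order optimality conditions, integral test, semialgebraic convex sets

**AMS subject classifications.** Primary, 90C48, 49K27; Secondary, 49J53, 14P10

**1. Introduction.** We study the problem

$$(\mathcal P)\qquad \text{Minimize } F_0(z)\quad\text{subject to}\quad F_i(z)\le 0\ (i=1,\dots,l),\quad E(z)=0,\quad G(z)\in\mathbf Q .$$

The maps $F_i$, $E$, $G$ are of class $C^2$ on an open subset of a Banach space $Z$. They take values in $\mathbb R$, in a Banach space $Y$, and in $L^\infty_m=L^\infty(\Omega,\mathbb R^m)$, respectively, where $(\Omega,\mathcal A,\mu)$ is a complete finite measure space. The set $\mathbf Q$ consists of the essentially bounded selections of a measurable set-valued map $Q$ with closed convex images. We assume throughout that, for some $x^\circ\in L^\infty_m$ and $\rho>0$, the closed ball $B_\rho(x^\circ(t))$ lies in $Q(t)$ for almost every (a.e.) $t$.

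Kawasaki [12] and Cominetti [7] showed that second-order necessary conditions under infinitely many inequalities contain an extra term, the support function of a second-order tangent set. Such sets were computed for positive cones of function spaces in [8]. Páles and Zeidan [14] treated general measurable convex-valued maps and expressed the extra term as an integral of pointwise terms.

To recall their result, let $x\in\mathbf Q$ and $d\in L^\infty_m$. Denote by $\mathcal V(t)$ the open convex set of *second-order admissible variations*, that is, of those $v$ for which $x(t)+\varepsilon d(t)+\varepsilon^2(v+u)\in Q(t)$ whenever $\varepsilon>0$ and $|u|$ are small enough. For $0<\varepsilon\le1$, put

$$f_\varepsilon(t):=\frac{\operatorname{dist}(x(t)+\varepsilon d(t),Q(t))}{\varepsilon^2},\qquad M(t):=\sup_{0<\varepsilon\le 1}f_\varepsilon(t),\qquad D(\varepsilon):=\|f_\varepsilon\|_\infty .$$

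We use the following notions. Derivatives are taken at a feasible point $\hat z$, and then $x=G(\hat z)$.

- The pair $(x,d)$ is *pointwise critical* if $M(t)<\infty$ a.e., and *critical* if $D$ is bounded. The latter is the criticality of [14]; see Remark 2.1.
- Let $0\le w\in L^1$. The point $\hat z$ is *regular with weight $w$* if $E'$ has closed range and there are a constant $C$ and a map $A:L^\infty_m\to Z$ such that, for all $u$ and $i$,

  (R$_1$) $\ \|A(u)\|\le C\|u\|_\infty$ and $G'A(u)-u\in C\|u\|_\infty(\mathbf Q-x)$;

  (R$_2$) $\ |F_i'A(u)|+\|E'A(u)\|\le C\int_\Omega w|u|\,d\mu$.

  It is *regular* if this holds for some $w$.
- Let $I$ consist of $0$ and the indices of the active inequalities. A vector $y\in Z$ is a *pointwise critical direction* if $F_i'y\le0$ for $i\in I$, $E'y=0$, and $(x,d)$ is pointwise critical for $d=G'y$.
- The *second-order rule* holds in the direction $y$ if there are $\lambda_i\ge0$, $y^*\in Y^*$, and $\varphi\in L^1_m$, not all zero, such that $\lambda_i=0$ unless $i\in I$ and $F_i'y=0$, and

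$$\varphi(t)\in N(x(t)|Q(t)),\qquad\langle\varphi(t),d(t)\rangle=0\quad\text{a.e.},\tag{1.1}$$

$$\sum_i\lambda_iF_i'z+\langle y^*,E'z\rangle+\int_\Omega\langle\varphi,G'z\rangle\,d\mu=0\qquad(z\in Z),\tag{1.2}$$

$$\sum_i\lambda_iF_i''(y,y)+\langle y^*,E''(y,y)\rangle+\int_\Omega\langle\varphi,G''(y,y)\rangle\,d\mu\ \ge\ 2\int_\Omega\delta^*(\varphi(t)|\mathcal V(t))\,d\mu .\tag{1.3}$$

Here $N$ is the normal cone and $\delta^*$ is the support function. Conditions (R$_1$) and (R$_2$) are a stronger, quantitative form of the regularity hypotheses of [14], where nonsmooth data are also allowed. They hold for mixed control-state constraints under a uniform Mangasarian–Fromovitz condition (Remark 4.1). In the present setting, the argument of [14, Theorem 3.1] gives the following.

THEOREM 1.1. *If $\hat z$ is a regular local solution of $(\mathcal P)$, then the second-order rule holds in every pointwise critical direction for which $D$ is bounded.*

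This suggests two questions.

(i) Which pairs $(x,d)$ can replace the critical ones in Theorem 1.1?

(ii) For a fixed set $Q$, which unbounded functions $\omega$ make $D(\varepsilon)=O(\omega(\varepsilon))$ sufficient?

The extensions known to us do not answer them. Outer second-order tangent sets [3], [4] are empty as soon as $D(\varepsilon)\to\infty$. Results for control constraints such as [9], [11] require $M$ to be bounded or suitably integrable, and $wM\in L^1$ for all $w\in L^1$ again means that $M$ is bounded. The curvature functional of Christof and Wachsmuth [5] applies to general tangent directions, but it is a lower limit in a function space and need not be a pointwise integral.

In section 2 we introduce *weakly critical* pairs. For finitely many smooth convex inequalities with a uniform Slater point, we characterize them by the condition $\int_0^1 d\varepsilon/(\varepsilon D(\varepsilon))=\infty$. Section 3 contains the main result, Theorem 3.1. For a semialgebraic set $Q\neq\mathbb R^m$, either the same integral test selects the slowly varying functions $\omega$ that can be allowed, or no $\omega$ tending to infinity can be allowed. In section 4 we show that weak criticality answers (i) when additional scalar inequalities are permitted (Corollary 4.3). We also show that Theorem 3.1 applies to the second-order rule without any additional constraints (Corollary 4.4).

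For instance, if $Q$ is an orthant, Theorem 1.1 remains true with $D=O(\log(1/\varepsilon))$ and is false with any higher power of the logarithm. If $Q$ is a nonpolyhedral second-order or semidefinite cone, it is false with $D=O(\omega)$, however slowly $\omega$ tends to infinity.

**2. Weakly critical directions.** In this section $(x,d)$ is pointwise critical, and $e:=x^\circ-x$. The function $\varepsilon\mapsto\varepsilon^2f_\varepsilon(t)$ is convex, is $|d(t)|$-Lipschitz, and vanishes at $0$. Hence

$$\varepsilon f_\varepsilon(t)\ \text{ is nondecreasing in }\varepsilon\text{ and is at most }|d(t)|.\tag{2.1}$$

LEMMA 2.1. *If $M(t)\le n$, then $(n+2)e(t)/\rho\in\mathcal V(t)$. If also $\delta^*(\xi|\mathcal V(t))<\infty$, then $\xi\in N(x(t)|Q(t))$, $\langle\xi,d(t)\rangle=0$, and $\delta^*(\xi|\mathcal V(t))\le0$.*

*Proof.* We omit $t$. Let $C=(n+2)/\rho$, let $|u|\le1$, and let $\pi$ be the projection of $x+\varepsilon d$ onto $Q$. Then

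$$x+\varepsilon d+\varepsilon^2(Ce+u)=(1-C\varepsilon^2)\pi+C\varepsilon^2(x^\circ+\zeta),\qquad \zeta:=\frac{x+\varepsilon d-\pi}{C\varepsilon^2}+\frac uC+\pi-x .$$

Since $|\zeta|\le(n+1)/C+\varepsilon|d|<\rho$ for small $\varepsilon$, the first assertion follows.

Convex combinations with weight $\lambda\varepsilon^2$ show that $\mathcal V+\lambda(Q-x)\subset\mathcal V$ for $\lambda\ge0$. The substitution $\varepsilon\mapsto\varepsilon+\lambda\varepsilon^2$ shows that $\mathcal V+\lambda d\subset\mathcal V$ for real $\lambda$. Thus a vector $\xi$ with $\delta^*(\xi|\mathcal V)<\infty$ is normal to $Q$ at $x$ and orthogonal to $d$. For $v\in\mathcal V$ and small $\varepsilon$, we then have $\varepsilon^2\langle\xi,v\rangle=\langle\xi,\varepsilon d+\varepsilon^2v\rangle\le0$. □

*Remark 2.1.* The first computation is uniform in $t$ when $M$ is bounded. Therefore $\mathbf Q$ has a second-order admissible variation at $(x,d)$ if $D$ is bounded. The converse is immediate.

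DEFINITION. *Let $1\le q<\infty$. A pointwise critical pair $(x,d)$ is called $q$-critical if*

$$\liminf_{\varepsilon\to0+}\int_\Omega wf_\varepsilon\,d\mu<\infty\qquad\text{for every }0\le w\in L^q.$$

*A $1$-critical pair is called weakly critical.*

By the uniform boundedness principle, an upper limit in place of the lower one would give, for $q=1$, exactly the critical pairs.

LEMMA 2.2. *If $(x,d)$ is $q$-critical and $0\le w\in L^q$, then there is a sequence $\varepsilon_k\to0+$ such that*

$$\eta_n:=\sup_k\int_{\{M>n\}}wf_{\varepsilon_k}\,d\mu\to0\qquad(n\to\infty).\tag{2.2}$$

*Proof.* As in the criterion of de la Vallée Poussin, choose a nondecreasing function $\theta\ge1$, tending to infinity, with $w\,\theta(M)\in L^q$. Along some sequence $\varepsilon_k\to0+$ we have $\int w\,\theta(M)f_{\varepsilon_k}d\mu\le C$. Then $\eta_n\le C/\theta(n)$. □

Part (a) of the next theorem is an elementary lattice version of a known consequence [13] of Ball's plank theorem [1]. The point is that its converse holds for inequality constraints.

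THEOREM 2.3. *Let $(x,d)$ be pointwise critical, let $1\le q<\infty$, and let $q'$ be the conjugate exponent.*

(a) *If $(x,d)$ is $q$-critical, then, with $1/0=\infty$,*

$$\int_0^1\frac{d\varepsilon}{\varepsilon\,\|f_\varepsilon\|_{q'}^{\,q}}=\infty .\tag{2.3}$$

(b) *Let $Q(t)=\{\xi\mid c_j(t,\xi)\le0,\ j=1,\dots,n\}$, where each $c_j$ is measurable in $t$, and convex and $C^2$ in $\xi$. Assume that the first and second derivatives are bounded on bounded sets uniformly in $t$, and that $c_j(t,x^\circ(t))\le-1$. Then (2.3) implies that $(x,d)$ is $q$-critical.*

*Proof.* (a) Suppose that the integral converges, and put $D_k=\|f_{2^{-k}}\|_{q'}$. By (2.1), $\sum D_k^{-q}<\infty$. Choose $\theta_k\to\infty$ with $\sum(\theta_k/D_k)^q<\infty$, and $w_k\ge0$ with $\|w_k\|_q=1$ and $\int w_kf_{2^{-k}}\,d\mu\ge D_k/2$. Then $w:=\sup_k\theta_kw_k/D_k$ belongs to $L^q$. By (2.1), $\int wf_\varepsilon\,d\mu\ge\theta_k/4$ for $2^{-k}\le\varepsilon\le2^{1-k}$. Hence the pair is not $q$-critical.

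(b) Put $a_j=-c_j(t,x(t))\ge0$ and $b_j=\langle\nabla c_j(t,x(t)),d(t)\rangle_+$. Moving $\xi$ toward $x^\circ(t)$ gives $\operatorname{dist}(\xi,Q(t))\le|\xi-x^\circ(t)|\max_jc_j(t,\xi)_+$. Together with convexity and the bounds on the derivatives, this yields

$$(\varepsilon b_j-a_j)_+\le C\varepsilon^2f_\varepsilon,\qquad \varepsilon^2f_\varepsilon\le C\varepsilon^2+C\sum_j(\varepsilon b_j-a_j)_+ .\tag{2.4}$$

Regard $a$ and $b$ as functions on $\Omega\times\{1,\dots,n\}$, discard the set where $b=0$, and put $\tau=a/b$. Since $M<\infty$, the first inequality gives $\tau>0$ a.e.

Suppose that $\int wf_\varepsilon\,d\mu\to\infty$ for some $0\le w\in L^q$. The function $\beta(\varepsilon):=\varepsilon\|f_{2\varepsilon}\|_{q'}$ is then positive, and it is continuous and nondecreasing. Use the second inequality of (2.4) at $\varepsilon$ and the first at $2\varepsilon$. For small $\varepsilon$ we obtain

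$$\int_{\{\tau<\varepsilon\}}wb\ge\varepsilon,\qquad\|b\,\chi_{\{\tau<\varepsilon\}}\|_{q'}\le C'\beta(\varepsilon).$$

We must show that $\int_0(\varepsilon/\beta(\varepsilon))^q\,d\varepsilon/\varepsilon<\infty$. This is clear if $\beta(0+)>0$.

Otherwise, for large $i$, choose $\varepsilon_i$ with $\beta(\varepsilon_i)=2^{-i}$. The numbers $m_i=\|w\chi_{\{\varepsilon_{i+1}\le\tau<\varepsilon_i\}}\|_q$ form a sequence in $\ell^q$. Hölder's inequality gives

$$2^j\varepsilon_j\le C'\sum_{i\ge j}2^{j-i}m_i ,$$

so $(2^j\varepsilon_j)\in\ell^q$ by Young's inequality. The integral over $[\varepsilon_{j+1},\varepsilon_j]$ is at most $(2^{j+1}\varepsilon_j)^q$, which completes the proof. □

*Remark 2.2.* By (2.1) and part (a), a weakly critical pair satisfies $\varepsilon D(\varepsilon)\to0$. In other words, $d$ is tangent to $\mathbf Q$ at $x$.

The following sufficient condition will be used twice.

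LEMMA 2.4. *Let $\nu$ be a $\sigma$-finite Borel measure on $(0,1]$ that is infinite on every interval $(0,\eta)$. If there are constants $H$, $C$ with $\int(f_\varepsilon(t)-H)_+\,d\nu(\varepsilon)\le C$ for a.e. $t$, then $(x,d)$ is weakly critical.*

*Proof.* For $0\le w\in L^1$, Tonelli's theorem shows that $\varepsilon\mapsto\int w(f_\varepsilon-H)_+\,d\mu$ is $\nu$-integrable. Its lower limit at $0$ is therefore zero. □

**3. Semialgebraic images.** In this section $Q(t)\equiv Q$, where $Q\ne\mathbb R^m$ is closed and convex with nonempty interior. Fix an interior point $x^\circ$ and a nearest boundary point $\bar x$. Put $\rho=|\bar x-x^\circ|$ and $\mathbf n=(\bar x-x^\circ)/\rho$. Then

$$N(\bar x|Q)=\mathbb R_+\mathbf n,\qquad\operatorname{dist}(\bar x+s\mathbf n,Q)=s_+\quad(s\ge-\rho).\tag{3.1}$$

A *majorant* is a nonincreasing function $\omega:(0,1]\to[1,\infty)$ with $\omega(0+)=\infty$. It is *admissible for $Q$* if every pointwise critical pair with $D=O(\omega)$, on any $\Omega$, is weakly critical. It is *slow* if it is $C^1$ and $\varepsilon\omega'(\varepsilon)/\omega(\varepsilon)\to0$. A slow majorant satisfies, for each $c>0$,

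$$t^c\omega(t)\le C_c\,\varepsilon^c\omega(\varepsilon)\qquad(0<t\le\varepsilon\le1).\tag{3.2}$$

For vectors $x\in Q$ and $d\in\mathbb R^m$, call $f(\varepsilon)=\operatorname{dist}(x+\varepsilon d,Q)/\varepsilon^2$ the *profile* of $(x,d)$. Its lower limit at $0$ is denoted by $\kappa(x,d)$. Let $P_R$ be the set of pairs with $|x|\le R$, $|d|\le1$, and bounded profile.

Replacing $d$ by $\theta d$, where $0<\theta\le1$, changes the profile to $\theta^2f(\theta\varepsilon)\le\theta f(\varepsilon)$. It multiplies $\kappa$ by $\theta^2$ and does not affect weak criticality. We refer to this operation as *rescaling*.

THEOREM 3.1. *Let $Q\ne\mathbb R^m$ be a closed convex semialgebraic set with nonempty interior. Consider the condition*

(H) *for every $R$ there is $c>0$ such that $\kappa$ is bounded on the set of pairs in $P_R$ whose profile satisfies $f(\varepsilon)\le\varepsilon^{-c}$ on $(0,1]$.*

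*If* (H) *holds, then a slow majorant $\omega$ is admissible for $Q$ if and only if*

$$\int_0^1\frac{d\varepsilon}{\varepsilon\,\omega(\varepsilon)}=\infty .\tag{3.3}$$

*If* (H) *fails, then no majorant, slow or not, is admissible for $Q$.*

We use the following standard facts [2], [10].

- Sets defined by first-order formulas from semialgebraic data are semialgebraic.
- A real-valued semialgebraic function on a half-line grows at most polynomially.
- In a semialgebraic family of functions of one variable, the domains split into a uniformly bounded number of points and open intervals. On these intervals the functions are $C^3$, and finitely many prescribed semialgebraic expressions in the variable, the function, and its derivatives have constant sign.
- A semialgebraic function on $\mathbb R^m$ is $C^2$ on a dense open set with finitely many components.

LEMMA 3.2. *Let $\mathcal F$ be a semialgebraic family of continuous functions $f:(0,1]\to[0,\infty)$. There are $K\in\mathbb N$ and $0<r<1$ with the following property. For each $f\in\mathcal F$, the interval $(0,1]$ splits, up to endpoints, into at most $K$ open intervals. On each of them, either $f=0$, or $f$ is positive, $C^1$, and of one of two types:*

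- *steep: $|\varepsilon f'/f|\ge r$;*
- *flat: $|\varepsilon f'/f|\le r$ and $\sup f\le2\inf f$.*

*Proof.* Call $(f,\alpha,\beta)$ an $r$-triple if $f\in\mathcal F$ is positive and $C^1$ on $[\alpha,\beta]\subset(0,1]$, satisfies $|\varepsilon f'/f|\le r$ there, and has $f(\beta)/f(\alpha)\notin[1/2,2]$. Such a triple has $\beta/\alpha\ge2^{1/r}$.

If $r$-triples existed for every $r\in(0,1)$, the infimum of $\beta/\alpha$ would be a finite semialgebraic function of $1/r$ with exponential growth. Hence there is an $r$ with no $r$-triple. Now split the domain according to the signs of $f$ and of $|\varepsilon f'|-rf$. □

The next lemma replaces an arbitrary majorant by a power. The difficulty is that a function in the family may rise at several unrelated scales.

LEMMA 3.3. *Let $\mathcal F$ be as in Lemma 3.2, and let each $f\in\mathcal F$ be bounded. Suppose that, for some majorant $\omega$, no $f\in\mathcal F$ satisfies $f\le\omega$ on $(0,1]$. Then, for some $0<c<1$, no $f\in\mathcal F$ satisfies $f(\varepsilon)\le c\,\varepsilon^{-c}$ on $(0,1]$.*

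*Proof.* Associate with $f$ the nonincreasing function $g(\varepsilon)=\max\{1,\max_{[\varepsilon,1]}f\}$. These functions form a semialgebraic family $\mathcal G$, and none of them lies below $\omega$. Take $K$ and $r$ from Lemma 3.2 for $\mathcal G$.

For $X=(B_1,n_1,\dots,B_K,n_K)\in[1,\infty)^{2K}$, define the step function

$$\sigma_X(\varepsilon):=\max\big(\{1\}\cup\{B_j\mid\varepsilon\le1/n_j\}\big).$$

Let $T_K$ be the set of those $X$ for which no $g\in\mathcal G$ satisfies $g\le\sigma_X$. For $j=K,\dots,1$, let $T_{j-1}$ consist of the $X\in[1,\infty)^{2j-2}$ such that, for every $B\ge1$, we have $(X,B,n)\in T_j$ for all large $n$.

Each $T_j$ is semialgebraic. It is also *monotone*: membership is preserved when some $B_i$ decreases or some $n_i$ increases. If $B_i\le\omega(1/n_i)$ for all $i$, then $\sigma_X\le\omega$. By downward induction, $T_j$ contains every tuple with $B_i\le\omega(1/n_i)$ for $i\le j$. In particular, $T_0$ contains the empty tuple.

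We claim that for each $j$ there is an integer $N\ge1$ such that

$$B_1\le\dots\le B_j,\quad n_i\ge(2B_i)^N\ \ (i\le j)\quad\Longrightarrow\quad(B_1,n_1,\dots,B_j,n_j)\in T_j.\tag{3.4}$$

This is true for $j=0$. Assume it for $j-1$. For $B\ge1$, let $\psi(B)$ be the infimum of those $n\ge1$ for which

$$\big(B_1,(4B_1)^N,\dots,B_{j-1},(4B_{j-1})^N,B,n\big)\in T_j\quad\text{whenever }1\le B_1\le\dots\le B_{j-1}\le B .$$

To see that $\psi(B)$ is finite, round each $B_i$ up to a power of two $B_i'<2B_i$. Only finitely many tuples $(B_i',(2B_i')^N)_{i<j}$ arise, and all belong to $T_{j-1}$. One $n$ serves for all of them and, by monotonicity, for the original tuples.

The function $\psi$ is semialgebraic and nondecreasing. Hence $\psi(B)<(2B)^{N'}$ on $[1,\infty)$ for some integer $N'\ge2N$. This gives (3.4) for $j$ with $N'$, and the claim is proved.

Fix $N$ for $j=K$. Choose $c>0$ so small that $c\le r/2$, $4cN\le1$, and $\eta:=c^{1/c}\le16^{-N}$. Suppose that $f\le c\varepsilon^{-c}$ for some $f\in\mathcal F$. Then $g\le\varepsilon^{-c}$, and $g=1$ on $[\eta,1]$.

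Intersect the intervals of Lemma 3.2 with $(0,\eta)$. Let $(\alpha,\beta)$ be one of the resulting intervals, and let $B$ be the supremum of $g$ on it. If the interval is flat, then $B\le2\beta^{-c}$. If it is steep, then $\alpha>0$ because $g$ is bounded, and

$$(\beta/\alpha)^r\le g(\alpha)/g(\beta)\le\alpha^{-r/2}.$$

Thus $\alpha\ge\beta^2$ and $B\le\beta^{-2c}$. In both cases $(2B)^N\le4^N\beta^{-1/2}\le1/\beta$.

List the pairs $(B,1/\beta)$ from right to left, with repetitions if there are fewer than $K$. By (3.4), they form a tuple $X\in T_K$. But $g\le\sigma_X$, a contradiction. □

We need one geometric construction. Translate so that $x^\circ=0$, and let $\gamma$ be the Minkowski functional of $Q$. It is $(1/\rho)$-Lipschitz, and

$$\rho\,(\gamma(\xi)-1)_+\le\operatorname{dist}(\xi,Q)\le|\xi|\,(\gamma(\xi)-1)_+ .\tag{3.5}$$

Suppose that $\gamma_0:=\gamma(\xi)>0$ and that $u\mapsto\gamma(\xi+ud)$ has derivative $\gamma_1$ at $0$. Put

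$$S(u):=\gamma(\xi+ud)-\gamma_0-\gamma_1u,\qquad x':=\xi/\gamma_0,\qquad d':=d-\gamma_1x' .$$

For $\varepsilon\gamma_1<1$, homogeneity gives

$$\gamma(x'+\varepsilon d')-1=\frac{1-\varepsilon\gamma_1}{\gamma_0}\,S\Big(\frac{\varepsilon\gamma_0}{1-\varepsilon\gamma_1}\Big).\tag{3.6}$$

*Proof of Theorem* 3.1. *Step* 1: *if some majorant $\omega$ is admissible, then* (H) *holds.* Fix $R$. Suppose that there are pairs in $P_R$ with profiles below $\omega$ and with $\kappa\ge4^n$ for $n=1,2,\dots$. Partition $[0,1]$ into sets of measure $2^{-n}$, and use the $n$th pair on the $n$th set. The resulting pair of functions is pointwise critical and has $D\le\omega$. By Fatou's lemma, $\int f_\varepsilon\,dt\to\infty$, contrary to admissibility.

Hence, for some $H$, no pair in $P_R$ with $\kappa\ge H$ has its profile below $\omega$. Apply Lemma 3.3 to the profiles of these pairs. If a pair in $P_R$ has $f\le\varepsilon^{-c}$, rescaling by $c$ gives $c^2\kappa<H$. This proves (H).

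*Step* 2: *a slow majorant that violates* (3.3) *is not admissible.* On $\Omega=(0,1]$, take

$$x(t)=\bar x-\theta t^2\omega(t)\mathbf n,\qquad d(t)=\theta t\,\omega(t)\mathbf n,$$

with $\theta>0$ small. By (3.1), $\varepsilon^2f_\varepsilon(t)=\theta t\omega(t)(\varepsilon-t)_+$. The pair is pointwise critical, and $\theta\omega/4\le D\le C\omega$ by (3.2). By Theorem 2.3(a), it is not weakly critical.

*Step* 3: *long flat intervals have bounded height.* Assume (H), let $\omega$ be slow, and fix $R$. For $(x,d)\in P_R$, put $h(\varepsilon)=\gamma(x+\varepsilon d)-1$ and $\tilde f=h_+/\varepsilon^2$. By (3.5), $\tilde f$ is comparable to the profile. Apply Lemma 3.2 to the functions $\tilde f$. After increasing $K$, we may assume that $h$ is $C^2$ and $h''$ is monotone on each interval.

We claim that there is $H_0=H_0(Q,R,\omega)$ such that, if $\tilde f\le\omega$ on $(0,1]$, then $\tilde f\le H_0$ on every flat interval $(\alpha,\beta)$ with $\beta>288\alpha$.

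Let $H$ be the infimum of $\tilde f$ on such an interval. There we have $H\le\tilde f\le2H$ and $1\le\varepsilon h'/h\le3$, so $H\varepsilon\le h'(\varepsilon)\le6H\varepsilon$. Choose $\sigma$ with $[\sigma,288\sigma]\subset(\alpha,\beta)$. By the mean value theorem, $h''$ takes a value in $[H/2,7H]$ at some $s\in[\sigma,12\sigma]$, and also at some point of $[24\sigma,288\sigma]$. By monotonicity, $H/2\le h''\le7H$ on $[s,2s]$.

Apply the construction (3.6) at $\xi=x+sd$. Here $1\le\gamma_0\le1+1/\rho$ and $0\le\gamma_1\le1/\rho$. We have

$$Hu^2/4\le S(u)\le4Hu^2\le4u^2\omega(u)\quad(0<u\le s),$$

$$S(u)\le h(s+u)\le4u^2\omega(u)\quad(s\le u\le1/2).$$

By (3.5), (3.6), and (2.1), the profile of $(x',d')$ is bounded and is at most $C\omega$, and $\kappa(x',d')\ge\rho H/4$. Moreover, $|x'|\le R+1$ and $|d'|\le C$. The constant $C$ depends only on $R$ and $\rho$.

Take $c$ from (H) for the radius $R+1$. By (3.2), rescaling by some $\theta=\theta(Q,R,\omega)$ produces a pair in $P_{R+1}$ with profile at most $\varepsilon^{-c}$. Thus (H) bounds $\theta^2\rho H/4$, and the claim follows.

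*Step* 4: *under* (H), *a slow majorant satisfying* (3.3) *is admissible.* Let $(x,d)$ be a pointwise critical pair of functions with $D=O(\omega)$. After rescaling, for some $R$ and a.e. $t$, the pair $(x(t),d(t))$ lies in $P_R$ and has $\tilde f\le\omega$.

Choose $\varepsilon_0$ with $|\varepsilon\omega'/\omega|\le r/2$ on $(0,\varepsilon_0)$, and let $d\nu=d\varepsilon/(\varepsilon\omega(\varepsilon))$ on this interval. We estimate $\int(\tilde f-H_0)_+\,d\nu$ on each of the at most $K$ pieces.

- On a steep interval, $k=\tilde f/\omega\le1$ is monotone below $\varepsilon_0$ and satisfies $k\le(2/r)\,\varepsilon|k'|$. The contribution is at most $2/r$.
- A flat interval with $\beta\le288\alpha$ contributes at most $\log288$.
- The other intervals contribute nothing, by Step 3.

The sum is bounded independently of $t$. Lemma 2.4 and (3.5) complete the proof. □

COROLLARY 3.4. *A closed convex semialgebraic cone $Q\ne\mathbb R^m$ with nonempty interior has an admissible majorant if and only if it is polyhedral.*

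*Proof.* For a polyhedron, $\kappa=0$ on $P_R$, so (H) holds.

Let $Q$ be nonpolyhedral, and let $\gamma$ be the Minkowski functional of $Q-x^\circ$. If the Hessian of $\gamma$ vanished on a dense open set with finitely many components, then $\gamma$ would be a maximum of finitely many affine functions. Hence $\gamma$ is $C^2$ near some $\xi$ with $\gamma(\xi)>0$ and $\gamma''(\xi)\ne0$. Formula (3.6) then provides $x_0\in Q$ and a unit vector $d_0$ whose profile $f_0$ is bounded on $(0,\infty)$, say by $M_0$, and has $\kappa_0:=\kappa(x_0,d_0)>0$.

Return to coordinates in which $Q$ is a cone. For $H\ge1$ and $0<b<1$, the pair $(b^2x_0/H,\ bd_0)$ has profile

$$Hf_0(H\varepsilon/b)\le\min\{HM_0,\ b/\varepsilon\}.$$

Given $c>0$, this is at most $\varepsilon^{-c}$ on $(0,1]$ as soon as $b^{-c}\ge HM_0$. Since the pair has $\kappa=H\kappa_0$ and $H$ is arbitrary, (H) fails. □

Without semialgebraicity, intermediate behavior occurs.

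*Example* 3.1. Let $Q\subset\mathbb R^2$ be the epigraph of

$$\psi(u)=\sum_{k\ge1}k2^{-k}(u-2^{-k})_+ ,$$

and put $L(\varepsilon)=1+\log(1/\varepsilon)$. We show that $\omega=1+\log L$ is admissible and that $L$ is not. Since $\psi$ is $2$-Lipschitz, $\operatorname{dist}((u,v),Q)$ is comparable to $(\psi(u)-v)_+$. Also, $\psi(\varepsilon)$ is comparable to $\varepsilon^2L(\varepsilon)$ on $(0,1]$.

Take $\Omega=\mathbb N$, $\mu\{n\}=n^{-3/2}$, $x(n)=(0,4^{-n})$, and $d(n)=(1,0)$. This pair is pointwise critical, and $D=O(L)$. The indices with $2^{-n}\le\varepsilon$ give $\int f_\varepsilon\,d\mu\ge cL(\varepsilon)^{1/2}$ for small $\varepsilon$. Hence $L$ is not admissible.

Now let $x\in Q$, $|d|\le1$, $b=|d_1|$, and suppose that $h(\varepsilon):=(\psi(x_1+\varepsilon d_1)-x_2-\varepsilon d_2)_+\le\varepsilon^2\omega(\varepsilon)$. On $[0,1]$, the function $h$ is a sum of terms $\beta_j(\varepsilon-\tau_j)_+$ with $0<\tau_j<1$ and total slope at most $3$. At most one term comes from the exit from $Q$. The others have $\beta_k=bk2^{-k}$ and $\tau_k=|2^{-k}-x_1|/b$. Let $d\nu=d\varepsilon/(\varepsilon L\omega)$, a measure with infinite mass near $0$.

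Consider a group of terms with all $\tau_j\in[\tau,3\tau]$ and with total slope $\beta$. Then $\beta/\tau\le16\,\omega(\tau)$. For $\tau\le1/4$ this follows from $h(4\tau)\ge\beta\tau$, and otherwise from $\beta\le3$. By (3.2), the group contributes at most $\beta\int_\tau^1 d\varepsilon/(\varepsilon^2\omega)\le C$ to $\int\varepsilon^{-2}h\,d\nu$. The exit term and the terms with $2^{-k}<2|x_1|$ form at most four such groups.

The remaining terms have $2^{-k}/2\le b\tau_k\le3\cdot2^{-k}/2$. The bound on $\beta_k/\tau_k$ gives $b^2L(\tau_k)\le C\omega(\tau_k)$, so there are finitely many of them. Let $\tau_*$ be the least $\tau_k$. Their sum vanishes on $(0,\tau_*]$ and is at most $Cb^2\varepsilon^2L(b\varepsilon)\le C\varepsilon^2(1+b^2L(\varepsilon))$. Finally,

$$\int_{\tau_*}^1b^2L\,d\nu\le C\,b^2L(\tau_*)/\omega(\tau_*)\le C'.$$

After rescaling, Lemma 2.4 shows that $\omega$ is admissible.

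**4. Applications to optimum problems.** We return to a general map $Q$. The set of second-order admissible variations of $\mathbf Q$ is now typically empty, so a different convex set is used in the separation argument.

THEOREM 4.1. *Let $\hat z$ be a local solution of $(\mathcal P)$ that is regular with weight $w$, and let $y$ be a pointwise critical direction. Assume that $\varepsilon D(\varepsilon)\to0$ and that (2.2) holds along some sequence $\varepsilon_k\to0+$. Then the second-order rule holds in the direction $y$, with $|\varphi|\le\mathrm{const}\cdot w$. In particular, it holds whenever $(x,d)$ is weakly critical.*

*Proof.* If $E'$ is not onto, take $\lambda=0$, $\varphi=0$, and a nonzero $y^*$ that annihilates the range of $E'$ and satisfies $\langle y^*,E''(y,y)\rangle\ge0$. Assume from now on that $E'$ is onto.

For $v\in L^\infty_m$, define

$$J(v):=\limsup_{k\to\infty}\ \varepsilon_k^{-2}\int_\Omega w\operatorname{dist}(x+\varepsilon_kd+\varepsilon_k^2v,\,Q)\,d\mu .$$

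This function is convex and, by (2.2), finite. It satisfies $|J(v)-J(v')|\le\int w|v-v'|\,d\mu$.

Put $I_0=\{i\in I\mid F_i'y=0\}$. For $\Phi=F_i,E,G$, write $\Phi[z]=\Phi'z+\frac12\Phi''(y,y)$. With a constant $C_1$ to be chosen, the set

$$\mathcal O:=\{(\alpha,v)\in\mathbb R^{I_0}\times L^\infty_m\mid\text{for some }s>0,\ \ \alpha_i<-s\ (i\in I_0)\ \text{ and }\ C_1J(v-se)<s\}$$

is nonempty, open, and convex. We claim that, for $C_1$ large, it is disjoint from the affine set

$$\mathcal L:=\{((F_i[z])_{i\in I_0},\,G[z])\mid E[z]=0\}.$$

Suppose that $z$ and $s$ give a common point. Put $v=G[z]-se$ and write $\varepsilon=\varepsilon_k$. Let $\pi_k$ be the pointwise projection of $x+\varepsilon d+\varepsilon^2v$ onto $Q$, and let $u_k=\pi_k-(x+\varepsilon d+\varepsilon^2v)$. Then $\|u_k\|_\infty=o(\varepsilon)$, and $\int w|u_k|\,d\mu\le\varepsilon^2s/C_1$ for large $k$.

The point $z_k=\hat z+\varepsilon y+\varepsilon^2z+A(u_k)$ equals $\hat z+\varepsilon y+o(\varepsilon)$. By Taylor's formula,

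$$\Phi(z_k)=\Phi(\hat z)+\varepsilon\Phi'y+\varepsilon^2\Phi[z]+\Phi'A(u_k)+o(\varepsilon^2).$$

In particular, (R$_2$) gives $\|E(z_k)\|\le C\varepsilon^2s/C_1+o(\varepsilon^2)$. The Lyusternik–Graves theorem (see [4]) provides $\tilde z_k$ with $E(\tilde z_k)=0$ and $\|\tilde z_k-z_k\|\le\mathrm{const}\cdot\|E(z_k)\|$.

By (R$_1$), $G'A(u_k)=u_k+\theta_k(q_k-x)$ with $q_k\in\mathbf Q$ and $0\le\theta_k=o(\varepsilon)$. Since $\|\pi_k-x\|_\infty=O(\varepsilon)$, we obtain

$$G(\tilde z_k)=(1-\theta_k-\varepsilon^2s)\pi_k+\theta_kq_k+\varepsilon^2s\,(x^\circ+\zeta_k),\qquad\|\zeta_k\|_\infty\le C_0/C_1+o(1),$$

$$F_i(\tilde z_k)\le F_i(\hat z)-\varepsilon^2s\,(1-C_0/C_1-o(1))\qquad(i\in I_0).$$

Here $C_0$ does not depend on $C_1$, $z$, or $s$. Take $C_1>C_0\max\{1,1/\rho\}$. For large $k$, we then have $G(\tilde z_k)\in\mathbf Q$ and $F_i(\tilde z_k)<F_i(\hat z)$ for $i\in I_0$. The latter inequality holds for $i\in I\setminus I_0$ because $F_i'y<0$, and the inactive constraints remain satisfied. This contradicts local optimality and proves the claim.

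Separate $\mathcal O$ from $\mathcal L$ by a nonzero functional $(\lambda,x^*)$. It has a constant value $c$ on $\mathcal L$ and is at most $c$ on $\mathcal O$. Hence $\lambda\ge0$. Set $\lambda_i=0$ for $i\notin I_0$.

The functional $\sum\lambda_iF_i'+x^*\circ G'$ vanishes on $\ker E'$, so it equals $-y^*\circ E'$ for some $y^*\in Y^*$. It follows that

$$2c=\sum_i\lambda_iF_i''(y,y)+\langle y^*,E''(y,y)\rangle+\langle x^*,G''(y,y)\rangle .$$

For any $v$, we have $(\alpha,v+se)\in\mathcal O$ if $s>C_1J(v)$ and $\alpha_i<-s$. With $C_2=C_1|\sum\lambda_i-\langle x^*,e\rangle|$, this gives

$$\langle x^*,v\rangle\le c+C_2J(v)\qquad(v\in L^\infty_m).\tag{4.1}$$

Since $J(v)\le J(0)+\int w|v|\,d\mu$, homogeneity yields $|\langle x^*,v\rangle|\le C_2\int w|v|\,d\mu$. Thus $x^*$ is represented by a function $\varphi$ with $|\varphi|\le C_2w$, and (1.2) holds.

Let $\xi_1,\xi_2,\dots$ be dense in $\mathbb R^m$. Each set $\{t\mid\xi_j\in\mathcal V(t)\}$ is measurable, because $Q(t)$ is closed and the defining inclusion can be tested on countably many $(\varepsilon,u)$.

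Fix $n$. On $\{M\le n\}$, let $v_j(t)$ be the first maximizer of $\langle\varphi(t),\cdot\rangle$ among $(n+2)e(t)/\rho$ and those of $\xi_1,\dots,\xi_j$ that belong to $\mathcal V(t)$. Put $v_j=0$ elsewhere. On $\{M\le n\}$, the quotient $\varepsilon_k^{-2}\operatorname{dist}(x+\varepsilon_kd+\varepsilon_k^2v_j,Q)$ is at most $n+\|v_j\|_\infty$, and it vanishes for large $k$ at each $t$. By dominated convergence, $J(v_j)\le\eta_n$. Monotone convergence in (4.1) now gives

$$\int_{\{M\le n\}}\delta^*(\varphi(t)|\mathcal V(t))\,d\mu\le c+C_2\eta_n .$$

The integrand is therefore finite a.e. By Lemma 2.1, (1.1) holds and the integrand is nonpositive. Letting $n\to\infty$ proves (1.3).

The last assertion follows from Lemma 2.2 and Remark 2.2. □

THEOREM 4.2. *Let $(x,d)$ be pointwise critical, and suppose that $\int wf_\varepsilon\,d\mu\to\infty$ for some $0\le w\in L^1$. There is a positive function $a\in L^\infty$, of arbitrarily small norm, with the following property. For the problem in the variables $(s,u,v)\in\mathbb R\times L^\infty\times L^\infty$,*

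$$\text{Minimize }\int_\Omega wv\,d\mu-s^2\quad\text{subject to}\quad-s\le0,\quad(x+sd+ue,\ u-v-a,\ -v)\in Q(t)\times\mathbb R_-^2\ \text{ a.e.},\tag{4.2}$$

*the origin is a local solution that is regular with weight $w$. The direction $y=(1,0,0)$ is pointwise critical and has the same functions $f_\varepsilon$ as $(x,d)$. The second-order rule fails in this direction.*

*Proof.* Put $\ell=1+\|e\|_\infty$. Choose $s_n\downarrow0$, with $s_1$ as small as desired and $s_1\|d\|_\infty\le\rho$, such that

$$\int_{\{M>n\}}wf_s\,d\mu\ge\ell\,(2+\|w\|_1)\qquad(0<s\le s_n).$$

Let $a=s_1^2$ on $\{M\le1\}$, and $a=s_{n+1}^2$ on $\{n<M\le n+1\}$ for $n\ge1$.

Let $(s,u,v)$ be feasible with $0<s\le s_1$. Where $u<0$, the point $x+sd$ is a convex combination of $x+sd+ue$ and $x^\circ+sd$, so it lies in $Q(t)$. Consequently,

$$s^2f_s\le\ell\,u_+\quad\text{a.e.}\tag{4.3}$$

Hence $v\ge(s^2f_s/\ell-a)_+$. If $s_{n+1}\le s\le s_n$, then $a\le s^2$ on $\{M>n\}$, and so $\int wv\,d\mu\ge2s^2$. The cost is also nonnegative when $s=0$. Thus the origin is a local solution.

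For $U=(U_1,U_2,U_3)\in L^\infty_{m+2}$, let $A(U)=(0,u,v)$ with $u=|U|/\rho$ and $v=u+|U|$. Then $ue-U_1\in u\,(Q-x)$ pointwise, and the last two components of $G'A(U)-U$ are nonpositive. This gives (R$_1$), and (R$_2$) is clear.

Let $\lambda_0,\lambda_1$ and $\varphi=(\varphi_1,\varphi_2,\varphi_3)$ be nontrivial multipliers satisfying (1.1) and (1.2). Since $a>0$, we have $\varphi_2=0$. Variation of $u$ gives $\langle\varphi_1,e\rangle=0$, whereas normality gives $\langle\varphi_1,e\rangle\le-\rho|\varphi_1|$. Hence $\varphi_1=0$.

Variation of $s$ and $v$ now gives $\lambda_1=0$ and $\varphi_3=\lambda_0w$, so $\lambda_0>0$. The pointwise variation set is $\mathcal V(t)\times\mathbb R\times(-\infty,0)$. Therefore (1.3) reads $-2\lambda_0\ge0$, which is false. □

Lemma 2.2, Remark 2.2, and Theorems 4.1 and 4.2 together answer question (i).

COROLLARY 4.3. *Let $(x,d)$ be pointwise critical and let $1\le q<\infty$. If $q>1$, assume that $\varepsilon D(\varepsilon)\to0$. Then the following are equivalent.*

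(a) *The pair $(x,d)$ is $q$-critical.*

(b) *For every $k\ge0$ and $0\le a\in L^\infty_k$, and every problem $(\mathcal P)$ with images $Q(t)\times\mathbb R^k_-$, the following holds. If $\hat z$ is a local solution that is regular with a weight in $L^q$ and has $G(\hat z)=(x,-a)$, then the second-order rule holds in each pointwise critical direction $y$ with $G'y=(d,0)$.*

For a fixed set $Q$, the additional inequalities are not needed.

COROLLARY 4.4. *Let $Q\ne\mathbb R^m$ be closed and convex with nonempty interior. A majorant $\omega$ is admissible for $Q$ if and only if Theorem 1.1, with $D=O(\omega)$ in place of the boundedness of $D$, is true for all problems with $Q(t)\equiv Q$ on all $\Omega$.*

*Proof.* If $\omega$ is admissible, apply Theorem 4.1.

Otherwise, take a pointwise critical pair with $D=O(\omega)$ that is not weakly critical, and form (4.2) with $a\le\rho/2$. On two further copies of $\Omega$, replace the two scalar pointwise inequalities by

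$$\bar x+(u-v-a)\mathbf n\in Q,\qquad\bar x-v\,\mathbf n\in Q .$$

By (3.1), this changes neither the feasible set near the origin, nor $D$, nor the computation of the multipliers and of the extra term.

The same formula for $A$ proves regularity, where $|U|$ is now the Euclidean norm over the three copies. Indeed, if $0\le a\le\rho/2$ and $\lambda\ge|\xi|$, then $-\lambda\mathbf n-\xi\in\frac{\lambda}{\rho-a}\,(Q-\bar x+a\mathbf n)$. □

Thus Theorem 3.1, Corollary 3.4, and Example 3.1 are statements about the second-order rule itself. For inequalities, the threshold can be seen in one explicit problem.

*Example* 4.1. Let $\Omega=(0,1]$, $\alpha>0$, and $b(t)=tL(t)^\alpha$, with $L$ as in Example 3.1. Impose the constraints

$$s\ge0,\qquad u(t)\ge0,\qquad u(t)\ge b(t)(s-t).$$

At the origin, in the direction $(s,u)=(1,0)$, the function $D$ is comparable to $L^\alpha$. Hence the outer second-order tangent set of $\mathbf Q$ is empty.

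For $\alpha\le1$ the pair is weakly critical by Theorem 2.3(b), so Theorem 4.1 covers it for every integrable weight. For $\alpha>1$ the function $1/b$ is integrable, and we take the cost

$$\int_0^1\frac{u(t)}{b(t)}\,dt-\frac{s^2}4 .$$

The integral is at least $s^2/2$ at feasible points with $s\le1$. So the origin is a local solution, and it is regular with $A(U)=(0,|U|)$. Up to a positive factor, the only multiplier is $\lambda_0=1$, with density $1/b$ for the constraint $u\ge0$. Then (1.3) reads $-1/2\ge0$.

The mechanism is related to the curvature of pointwise bounds in dual spaces discussed in [5], [6].

*Remark* 4.1. Consider a control system $\dot\xi=\phi(t,\xi,u)$ on $[0,1]$, with $z=(\xi(0),u)$, endpoint functions $F_i$ and $E$, and $G(z)(t)=g(t,\xi(t),u(t))$. Assume that the resulting maps are $C^2$. Along the reference process, let $\phi_\xi,\phi_u$ be integrable and let $g_\xi,g_u$ be bounded. Suppose that $B_\rho(x+g_u\bar u)\subset Q(t)$ a.e. for some bounded $\bar u$.

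Given $U$, solve

$$\dot\eta=\phi_\xi\eta+\theta\,\phi_u\bar u,\qquad\eta(0)=0,\qquad\theta=(|U|+|g_\xi\eta|)/\rho ,$$

and put $A(U)=(0,\theta\bar u)$. Then $G'A(U)-U\in\theta\,(Q-x)$ pointwise, and Gronwall's inequality gives $\|\eta\|_\infty\le C\int|\phi_u||U|\,dt$. Thus (R$_1$) and (R$_2$) hold with $w=|\phi_u|$.

*Remark* 4.2. Strict differentiability, as assumed in [14], is not enough for any of these gains. Suppose that $D(s)\to\infty$. There is a nondecreasing $C^1$ function $\Theta$, vanishing on $(-\infty,0]$, with $\Theta(s^2D(s)/\ell)\ge s^2$ for small $s$. Minimize $\Theta(u)-s^2$ over $(s,u)\in\mathbb R^2$ subject to $s\ge0$ and $x+sd+ue\in\mathbf Q$. By (4.3), the origin is a local solution. Every multiplier has $\varphi=0$ and $\lambda_0>0$, while the second derivative of the cost in the direction $(1,0)$ is $-2$.
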